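# Comparison of Networks for Cooperative Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphon mean-field control (GMFC) assigns an optimal value to each pair of a network and a cooperative task. We ask when one network is at least as good as another for every task. We prove that this happens exactly when their connected components, suitably rescaled, can be coupled so that each component of the first covers its partner in the second. Tasks with two states and two actions already decide the comparison.

It follows that the optimal values determine precisely the law of the rescaled component of a random agent. This gives a necessary and sufficient condition for GMFC to approximate a sequence of finite systems. For a connected limit $W$, convergence in cut distance is necessary if and only if $\|W\|_\infty>1/2$. For graphons without sparse cuts, we also prove a stability estimate and determine the worst-case error of the best $M$-block model up to a constant factor.

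## 1 Introduction

In cooperative multi-agent reinforcement learning (MARL), many agents maximize a common objective. Mean-field control makes this problem tractable when all pairs of agents interact equally [7, 10]. Graphons allow the interaction to vary from pair to pair. Hu, Wei, Yan and Zhang [11] formulate discrete-time GMFC, relate it to finite systems whose networks converge in cut norm, and discretize it into a block model. In their formulation, the reward, the transition probability and the initial distribution do not depend on an agent's label. The same task can therefore be run on any network, which raises a question: *when is one network at least as good as another, whatever the task?*

Most existing results pass from networks to values. For instance, [8, 15] treat graphon games, [6, 20] treat control of non-exchangeable systems, and [14] treats control on bounded-degree graphs. Each gives sufficient conditions for a limit model to be accurate. Some networks are also known to be interchangeable in special cases: see [21] for affine rewards and [15] for equilibria on graphons of constant degree. In [23], the graphon is optimized for one coordination objective.

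The closest result in the reverse direction is due to Borgs, Chayes, Lovász, Sós and Vesztergombi [4]. They show that a graphon is determined by its *microcanonical* ground state energies, in which the number of spins is arbitrary and the proportion of each spin is prescribed. They also show that this fails without the prescribed proportions. A MARL reward sees only an agent's neighborhood, so it cannot impose such a global constraint. The resulting loss of information is studied for bounded-degree graphs in [16], and it has an analogue in ergodic theory [5]. We know of no previous description of what the GMFC values determine, or of the order they induce.

**Our Work.** We characterize this order for arbitrary graphons and show that it is decided by tasks with two states and two actions, the size of the SIS model in [11]. Neither number can be lowered. In contrast with [4], we use no global constraint and a fixed state space, and we obtain a one-sided comparison as well as uniqueness. We then identify the equivalent networks, the connected networks that cannot be improved, and the exact condition that replaces the convergence assumption of [11]. Finally, we give quantitative versions, including a lower bound valid for every block model.

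The question is modelled on the comparison of statistical experiments by Blackwell [3] and Le Cam [17]. Our covers are the quotients by invariant $\sigma$-algebras of Grebík and Rocha [9]. Lifting dynamics along a cover, which gives the easy half of the comparison, is a classical idea [1, 2]. Our contribution is the converse and its consequences.

**Outline.** Section 2 sets up the model. Section 3 states the results and Section 4 proves them. Section 5 applies them to the graphons used in the experiments of [11].

## 2 Cooperative Tasks on Dense Graphs

### 2.1 Preliminary: Components and Covers

A graphon is a symmetric measurable function $W:\Omega^2\to[0,1]$ on a standard probability space. Unless we allow atoms explicitly, $\Omega$ is atomless and identified with $\mathcal I=[0,1]$, with Lebesgue measure $|\cdot|$. We write
$$T_Wf(\alpha)=\int W(\alpha,\beta)f(\beta)\,d\beta,\qquad d_W=T_W\mathbf 1 .$$
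The operator $T_W$ is compact and self-adjoint on $L^2$. It acts on vector-valued functions coordinatewise.

Let $\|W\|_\square=\sup_{S,S'}|\int_{S\times S'}W|$. The distances $\delta_\square(U,W)$ and $\delta_1(U,W)$ are the infima of $\|U-W\|_\square$ and $\|U-W\|_1$ over measure-preserving relabelings. We use the following facts from [18].

- The two distances vanish together, in which case we write $U\cong W$. All $L^p$ norms are invariant under $\cong$.
- The classes $[W]$ form a compact metric space under $\delta_\square$.
- If $\phi$ is measure-preserving, then $Z^\phi:=Z(\phi(\cdot),\phi(\cdot))\cong Z$. This also defines the class of a graphon on a space with atoms.

A graphon is *connected* if $\int_{S\times S^c}W>0$ whenever $0<|S|<1$. By [12], this property is invariant under $\cong$, and every graphon has a finite or countable partition $\mathcal I=C_0\cup C_1\cup\cdots$ such that:

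- $C_0=\{d_W=0\}$;
- for $j\ge1$, $|C_j|>0$ and $W$ is connected on $C_j$;
- $W=0$ a.e. outside $\bigcup_{j\ge1}C_j^2$.

**Definition 2.1.** Put $p_j=|C_j|$ and $W^{(0)}=0$. For $j\ge1$, the *rescaled component* $W^{(j)}$ is $p_jW$ restricted to $C_j^2$, where $C_j$ carries normalized Lebesgue measure. The *component law* of $W$ is
$$\Lambda_W=\sum_{j\ge0}p_j\,\delta_{[W^{(j)}]}.$$

The factor $p_j$ makes $T_{W^{(j)}}$ the restriction of $T_W$ to functions on $C_j$.

**Definition 2.2.** $U$ *covers* $W$ if there are a graphon $Z\cong W$ on a space $\Omega$, atoms allowed, and a measure-preserving map $\phi:\mathcal I\to\Omega$ such that
$$T_U(f\circ\phi)=(T_Zf)\circ\phi\quad\text{a.e., for all bounded measurable }f.\tag{2.1}$$

For finite $\Omega$, this says that the fibers of $\phi$ form an equitable partition of $U$ with quotient $Z$.

### 2.2 Cooperative MARL

For a finite set $\mathcal S$, let $\mathcal P(\mathcal S)$ be the set of probability measures and $\mathcal B(\mathcal S)$ the set of measures of mass at most one. Both carry the $\ell^1$ norm.

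**Definition 2.3.** A *task* $\tau$ consists of finite sets $\mathcal S$ and $\mathcal A$, an initial distribution $\mu\in\mathcal P(\mathcal S)$, a discount factor $\gamma\in(0,1)$, a transition probability $P(\cdot|s,m,a)$ and a reward $r(s,m,a)$. We require $P$ and $r$ to be Lipschitz in $m\in\mathcal B(\mathcal S)$, with constants $L_P$ and $L_r$, and we put $M_r=\sup|r|$.

An $N$-agent network is a graphon $W_N$ that is constant on each cell $I_i\times I_j$, where $I_i=(\frac{i-1}N,\frac iN]$. As in [11], the weights $\xi_{ij}=\xi_{ji}$ are either **(C1)** the values of $W_N$, or **(C2)** independent Bernoulli variables, for $i\le j$, with these means.

Agent $i$ uses a stationary policy $\pi^i\in\Pi=\mathcal P(\mathcal A)^{\mathcal S}$. The initial states are independent with law $\mu$, and
$$\mu_t^{i,W_N}=\frac1N\sum_j\xi_{ij}\delta_{s_t^j},\qquad a_t^i\sim\pi^i(\cdot|s_t^i),\qquad s_{t+1}^i\sim P(\cdot|s_t^i,\mu_t^{i,W_N},a_t^i),$$
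with conditionally independent draws. The value is
$$V_N(\tau)=\sup_{\pi^1,\dots,\pi^N}\frac1N\sum_i\mathbb E\sum_{t\ge0}\gamma^t\,r(s_t^i,\mu_t^{i,W_N},a_t^i).$$

### 2.3 Graphon Mean-Field Control

A policy ensemble is a measurable map $\boldsymbol\pi:\mathcal I\to\Pi$. Starting from $\mu_0^\alpha=\mu$, it generates the flow
$$\mu_t^{\alpha,W}=\int W(\alpha,\beta)\mu_t^\beta\,d\beta,\qquad \mu_{t+1}^\alpha=\sum_{s,a}\mu_t^\alpha(s)\pi^\alpha(a|s)P(\cdot|s,\mu_t^{\alpha,W},a).$$
The objective and the value are
$$J_W(\boldsymbol\pi)=\sum_{t\ge0}\gamma^t\int\sum_{s,a}\mu_t^\alpha(s)\pi^\alpha(a|s)\,r(s,\mu_t^{\alpha,W},a)\,d\alpha,\qquad V_W(\tau)=\sup_{\boldsymbol\pi}J_W(\boldsymbol\pi).$$
We do not impose the Lipschitz conditions on $W$ and $\boldsymbol\pi$ used in [11]. Lemma 4.1 shows that the finite systems approach this unrestricted value.

**Definition 2.4.** $U$ *dominates* $W$ if $V_U(\tau)\ge V_W(\tau)$ for every task $\tau$. They are *equivalent* if each dominates the other.

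One class of tasks will be used throughout. Given a Lipschitz function $F:[k]\times\mathcal B([k])\to\mathbb R$, the *assignment task* $\tau_F$ has $\mathcal S=[k]\cup\{*\}$, $\mathcal A=[k]$ and $\gamma=1/2$. Every agent starts at $*$, where the reward is zero. Action $a$ moves it to the absorbing state $a$, where the reward is $F(a,m|_{[k]})$. Thus
$$V_W(\tau_F)=\sup_{u:\mathcal I\to\mathcal P([k])}\int\sum_a u_a\,F(a,T_Wu)=\sup_{\sigma:\mathcal I\to[k]}\int F(\sigma,T_W\delta_\sigma).\tag{2.2}$$
The second equality is the usual purification, as in [4, 13]: every $u$ is a weak $L^2$ limit of maps $\delta_{\sigma_n}$, and then $T_W\delta_{\sigma_n}\to T_Wu$ strongly.

We call $F$ *quadratic* if
$$F(a,m)=h_a+\sum_bH_{ab}m_b+\sum_{b,c}Q_{bc}m_bm_c .$$

## 3 Main Results

### 3.1 Comparison

Fix any $\gamma_0\in(0,1)$ and any $\ell>0$. A task is *binary* if $|\mathcal S|=|\mathcal A|=2$, $\gamma=\gamma_0$ and $L_P\le\ell$. For small $\ell$, binary tasks satisfy the condition $\gamma(1+L_P)<1$ of [11].

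**Theorem 3.1 (Comparison of Networks).** Let $U$ and $W$ be graphons with component masses $(p_i')$ and $(p_j)$. The following are equivalent.

1. $U$ dominates $W$.
2. $V_U(\tau)\ge V_W(\tau)$ for every binary task $\tau$.
3. $V_U(\tau_F)\ge V_W(\tau_F)$ for every quadratic $F$.
4. There is a coupling $(\theta_{ij})$ of $(p'_i)$ and $(p_j)$ such that $U^{(i)}$ covers $W^{(j)}$ whenever $\theta_{ij}>0$.

In particular, for connected graphons, domination is the same as covering.

**Remark 3.2.** With one state, or with one action, all graphons of a given constant degree have the same values. They are not all equivalent (Section 5.1), so neither size in statement 2 can be reduced. Stationarity of the policies matters only for statement 2. The proof that 1, 3 and 4 are equivalent also applies to time-dependent policies.

**Theorem 3.3 (Equivalent and Optimal Networks).** Two graphons are equivalent if and only if they have the same values on binary tasks, and this holds if and only if they have the same component law. Moreover, let $W$ be connected.

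(a) The values of $W$ determine $[W]$ among all graphons if and only if $\|W\|_\infty>1/2$.

(b) Every graphon that dominates $W$ is equivalent to $W$ if and only if $W\in\{0,1\}$ a.e.

### 3.2 Approximation

The next theorem replaces the sufficient condition of [11, Assumption 2.1] by an exact one.

**Theorem 3.4 (Exact Condition for Approximation).** Under (C1) or (C2), the following are equivalent.

1. $V_N(\tau)\to V_W(\tau)$ for every task.
2. $V_N(\tau)\to V_W(\tau)$ for every binary task.
3. Every $\delta_\square$-limit point $U$ of $(W_N)$ satisfies $\Lambda_U=\Lambda_W$.

For connected $W$, these conditions force $\delta_\square(W_N,W)\to0$ if and only if $\|W\|_\infty>1/2$.

For a quantitative statement, define
$$\Delta(U,W)=\sup_F|V_U(\tau_F)-V_W(\tau_F)|,\qquad \kappa(W)=\inf_{0<|S|<1}\frac{\int_{S\times S^c}W}{|S|\,|S^c|}.$$
The supremum is over all $k$ and all $F$ that are $1$-Lipschitz in $m$.

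**Theorem 3.5 (Stability).** We always have $\Delta(U,W)\le\delta_1(U,W)$. If $\kappa(U),\kappa(W)\ge\kappa>0$, then
$$\delta_1(U,W)\le\sqrt{2\Delta(U,W)}+\frac4\kappa\,\Delta(U,W).$$

### 3.3 Block Models

An *$M$-block graphon* $B$ is constant on the cells of a measurable partition of $\mathcal I$ into at most $M$ sets. Averaging $u$ over each block leaves the first integral in (2.2) unchanged. Hence $V_B(\tau_F)$ is also the value with one policy per block, as in the block GMFC of [11].

The error of approximating the rows of $W$ by $M$ prototypes is
$$R_M(W)=\inf_{c_1,\dots,c_M:\mathcal I\to[0,1]}\int\min_{l}\|W(\alpha,\cdot)-c_l\|_1\,d\alpha .$$

**Theorem 3.6 (Error of the Best Block Model).** If $\kappa=\kappa(W)>0$, then for every $M$,
$$\frac{\kappa}{1+\kappa}R_M(W)\le\inf_{B\ M\text{-block}}\Delta(W,B)\le4R_M(W).$$
Moreover, for each $\eta>0$ there is a single $1$-Lipschitz $F$, with $|F|\le2$, such that
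$$V_W(\tau_F)-V_B(\tau_F)\ge\frac\kappa{1+\kappa}R_M(W)-\eta$$
for all $M$ and all $M$-block graphons $B$.

The lower bound therefore holds even if the block model is chosen after the task is known.

## 4 Proofs of Main Results

### 4.1 Proof of Theorem 3.1

We begin with a standard continuity estimate, in the form that we need. Put
$$\omega_\tau(\eta)=\sum_{t\ge0}\gamma^t\min\{2M_r,\ (M_r+L_r)(1+L_P)^t\eta\}.$$
This function is continuous and vanishes at $0$.

**Lemma 4.1.** For every task:

(a) $|V_U(\tau)-V_W(\tau)|\le\omega_\tau(2|\mathcal S|\,\delta_\square(U,W))$;

(b) $|V_N(\tau)-V_{W_N}(\tau)|\le\omega_\tau(\sqrt{|\mathcal S|/N})$, under (C1) or (C2).

*Proof.* (a) Run one ensemble on both graphons. Let $e_t$ be the integrated $\ell^1$ distance between the two state distributions, and let $\eta=2|\mathcal S|\,\|U-W\|_\square$.

For $0\le g\le1$ we have $\|T_{U-W}g\|_1\le2\|U-W\|_\square$. So the neighborhood measures are at integrated distance at most $e_t+\eta$, and
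$$e_0=0,\qquad e_{t+1}\le e_t+L_P(e_t+\eta).\tag{4.1}$$
Hence $e_t+\eta\le(1+L_P)^t\eta$. The mean rewards at time $t$ differ by at most $M_re_t+L_r(e_t+\eta)$, and also by at most $2M_r$. Sum over $t$, then optimize over ensembles and relabelings.

(b) Fix an ensemble $\boldsymbol\pi$, and let $m_t^i$ be the common value of $\mu_t^{\alpha,W_N}$ for $\alpha\in I_i$. Draw independent uniform labels $\alpha_i\in I_i$ and give agent $i$ the policy $\pi^{\alpha_i}$.

Let $\bar s_t^i$ start at $s_0^i$ and follow the same policy, with $m_t^i$ in place of the empirical measure. At each step, couple the transitions of $s^i$ and $\bar s^i$ maximally, independently over $i$ given the past. The processes $\bar s^i$ are independent of one another and of $\xi$. Their average expected return is $J_{W_N}(\boldsymbol\pi)$.

The vector $\frac1N\sum_j\xi_{ij}\delta_{\bar s_t^j}$ has mean $m_t^i$, and its coordinate variances sum to at most $1/N$. Its expected $\ell^1$ distance from $m_t^i$ is thus at most $\eta=\sqrt{|\mathcal S|/N}$.

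Put $e_t=\frac2N\sum_i\mathbb P(s_t^i\ne\bar s_t^i)$. Then $\mathbb E\|\mu_t^{i,W_N}-m_t^i\|_1\le e_t+\eta$, so (4.1) and the reward estimate hold again. The expected return of the random policy tuple is therefore within $\omega_\tau(\eta)$ of $J_{W_N}(\boldsymbol\pi)$. Arbitrary ensembles give $V_N\ge V_{W_N}-\omega_\tau(\eta)$. Ensembles that are constant on each $I_i$ give the other inequality. $\square$

In particular, $V_W$ depends only on $[W]$.

**Lemma 4.2.** (a) $V_W=\sum_jp_jV_{W^{(j)}}$.

(b) If $U$ covers $W$, then $U$ dominates $W$, $\int U=\int W$, and $\|U\|_2\ge\|W\|_2$. If the two norms are equal, then $U\cong W$.

*Proof.* (a) The sets $C_j$ do not interact, and their policies can be chosen separately.

(b) Multiply both spaces in Definition 2.2 by an extra coordinate in $\mathcal I$ that the graphons ignore, and replace $\phi$ by $\phi\times\mathrm{id}$. This preserves (2.1) and both classes, so we may assume that $\Omega$ is atomless.

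If $\boldsymbol\pi$ generates the flow $\mu_t$ on $Z$, then by (2.1) and induction $\boldsymbol\pi\circ\phi$ generates $\mu_t\circ\phi$ on $U$. The returns are equal, which proves domination.

Testing (2.1) against $g\circ\phi$ shows that $Z^\phi$ is the conditional expectation of $U$ given $\phi\times\phi$. Hence $\int U=\int Z$ and
$$\|U\|_2^2=\|Z\|_2^2+\|U-Z^\phi\|_2^2.\qquad\square$$

The next lemma reduces any number of states to two. A stationary policy stores a real number, and the probability of state $1$ evaluates polynomials at that number. The order of magnitude of this probability serves as a clock.

**Lemma 4.3.** Let $F$ be quadratic, let $U,W$ be graphons, and let $\eta>0$. There is a binary task $\tau$ with $|V_G(\tau)-V_G(\tau_F)|\le\eta$ for $G\in\{U,W\}$.

*Proof.* **Step 1: one real parameter.** Let $X=[\frac14,\frac12]$. For $f\in C(X)$, a graphon $G$ and a measurable map $x:\mathcal I\to X$, put
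$$E_1(f)=\int_{\{d_G>0\}}f\circ x,\qquad E_2(f)=\langle f\circ x,T_G(f\circ x)\rangle,\qquad E_3(f)=\|T_G(f\circ x)\|_2^2 .$$
These are bounded functions of $(G,x)$. They depend continuously on $f$, uniformly in $(G,x)$.

Choose a continuous path $v:X\to\mathcal P([k])$ through all vertices of the simplex. By (2.2), restricting to $u=v\circ x$ does not change the value. Labels of degree zero influence no other label and earn at best $h_*=\max_ah_a$. By polarization and the symmetry of $T_G$,
$$V_G(\tau_F)=h_*|\{d_G=0\}|+\sup_x\Psi(G,x),\tag{4.2}$$
where $\Psi$ is a fixed finite linear combination of terms $E_l(f)$.

**Step 2: a sequence of polynomials.** Let $(b_t)_{t\ge0}$ be a sequence of rationals in $[1,2]$ that contains every finite string of such rationals. Define
$$q_0=1,\qquad q_{t+1}(x)=b_t+xq_t(x).$$
On $X$ we have $1\le q_t\le4$, and for $t\ge n$,
$$q_t(x)=\sum_{j<n}b_{t-1-j}x^j+x^nq_{t-n}(x).$$
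So the closure of $\{q_t\}$ in $C(X)$ contains every power series with coefficients in $[1,2]$. In particular, it contains $p=\frac32\sum_jx^j$, and it contains $p\pm zf$ for every polynomial $f$ and all small $z>0$. Moreover,
$$2zE_1(f)=E_1(p+zf)-E_1(p-zf),$$
$$2z^2E_l(f)=E_l(p+zf)+E_l(p-zf)-2E_l(p)\qquad(l=2,3).$$
Since polynomials are dense in $C(X)$, there are an integer $n$ and real numbers $\lambda_{t,l}$ such that
$$\Big|\Psi-\sum_{t=0}^n\sum_{l=1}^3\lambda_{t,l}E_l(q_t)\Big|\le\frac\eta2\qquad\text{for all }(G,x).\tag{4.3}$$

**Step 3: the task.** Let $\delta>0$ and $0<\varepsilon\le4^{-n-2}$. Define the windows
$$O_t=[4^{-n}\varepsilon^t,\,4\varepsilon^t]\quad(0\le t\le n),\qquad O_{n+1}=[0,\,4\varepsilon^{n+1}].$$
They are disjoint, and the gap between $O_{t+1}$ and $O_t$ has length at least $\frac12 4^{-n}\varepsilon^t$.

For $t\le n$, let $\zeta_t$ be the continuous function that equals $1$ on $O_t$, vanishes on the other windows, and is affine on each gap. Put $g=\sum_{t\le n}\varepsilon^{t+1}b_t\zeta_t$. Then $0\le g\le2\varepsilon$ and $\operatorname{Lip}g\le4^{n+1}\varepsilon$.

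Let $\chi(d)=\min\{1,d/\delta\}$. For $m\in\mathcal B(\{0,1\})$, write $|m|=m(0)+m(1)$ and $\varrho=m(1)/|m|$, with $\varrho=0$ if $m=0$. Take $\mathcal S=\mathcal A=\{0,1\}$, $\mu=\delta_1$, $\gamma=\gamma_0$, and
$$P(1|s,m,a)=\chi(|m|)\,g(\varrho)+\varepsilon s\,\frac{1+a}4,$$
$$r(s,m,a)=(1-\gamma)h_*\big(1-\chi(|m|)\big)+\chi(|m|)\sum_{t=0}^n\frac{\zeta_t(\varrho)}{\gamma^t}\Big[\lambda_{t,1}\frac{s}{\varepsilon^t}+\lambda_{t,2}\frac{s\,m(1)}{\varepsilon^{2t}}+\lambda_{t,3}\frac{m(1)^2}{\varepsilon^{2t}}\Big].$$

The partial derivatives of $\varrho$ are bounded by $1/|m|$. So for Lipschitz $\psi$, the map $m\mapsto\chi(|m|)\psi(\varrho)$ has Lipschitz constant at most $(\|\psi\|_\infty+\operatorname{Lip}\psi)/\delta$. Hence $r$ is Lipschitz and
$$L_P\le2(2+4^{n+1})\,\varepsilon/\delta.\tag{4.4}$$

**Step 4: its value.** Given an ensemble on $G$, put
$$x(\alpha)=\tfrac14\big(1+\pi^\alpha(1|1)\big),\qquad y_t(\alpha)=\varepsilon^{-t}\mu_t^\alpha(1).$$
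Every measurable $x:\mathcal I\to X$ arises in this way. We claim that for $t\le n$,
$$4^{-t}\le y_t\le4,\qquad y_{t+1}=\chi(d_G)\,b_t+x\,y_t .$$

Indeed, $y_0=1$. Suppose that the bounds hold at time $t\le n$. Each label has $|m|=d_G$. If its degree is positive, its ratio $\varrho$ is a weighted average of $\varepsilon^ty_t$, and so lies in $O_t$. This gives the recursion, which also holds at degree zero. The recursion in turn gives the bounds at time $t+1$.

From time $n+1$ on, all the probabilities $\mu_t^\alpha(1)$ and all the ratios stay in $O_{n+1}$, where $g$ and every $\zeta_t$ vanish. Therefore
$$J_G(\boldsymbol\pi)=h_*\int\big(1-\chi(d_G)\big)+\sum_{t=0}^n\int\chi(d_G)\Big[\lambda_{t,1}y_t+\lambda_{t,2}\,y_t\,T_Gy_t+\lambda_{t,3}(T_Gy_t)^2\Big].$$

Let $e=|\{0<d_G<\delta\}|$. On $\{d_G\ge\delta\}$ we have $y_t=q_t\circ x$, so $|T_Gy_t-T_G(q_t\circ x)|\le4e$ a.e. It follows that
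$$\Big|J_G(\boldsymbol\pi)-h_*|\{d_G=0\}|-\sum_{t,l}\lambda_{t,l}E_l(q_t)\Big|\le Ce,$$
where $C$ depends only on $h_*$ and the $\lambda_{t,l}$.

Choose $\delta$ so that $Ce\le\eta/2$ for both graphons. Then use (4.4) to choose $\varepsilon$ so that $L_P\le\ell$. The lemma follows from (4.2) and (4.3). $\square$

To extract covers from values, we use a compact model of $W$. It is a version of the pure graphons of [19].

**Lemma 4.4.** There are a compact metric space $K$, a probability measure $\rho$ of full support on $K$, a measure-preserving map $\iota:\mathcal I\to K$, and a graphon $Z$ on $(K,\rho)$, atoms allowed, such that:

(a) $W=Z^\iota$ a.e.;

(b) for each $g\in L^1(\rho)$, the function $T_Zg$ has a continuous version $Tg$, and $0\le Tg\le\int g\,d\rho$ everywhere if $g\ge0$;

(c) the functions $Tg$, for $g\in C(K)$, separate the points of $K$.

*Proof.* The operator $T_W:L^1\to L^\infty$ has norm at most one. Let $(f_n)$ be dense in the unit ball of $L^1$, and put
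$$\iota=(T_Wf_n)_n:\mathcal I\to[-1,1]^{\mathbb N}.$$
Let $\rho$ be the law of $\iota$, let $K$ be its support, and let $\mathsf E$ be conditional expectation given $\iota$. Then $\mathsf ET_W=T_W$. By symmetry, $T_W=\mathsf ET_W\mathsf E$, which gives (a).

For $g\in L^1(\rho)$, the function $(T_Zg)\circ\iota=T_W(g\circ\iota)$ is an $L^\infty$ limit of multiples of coordinates of $\iota$. Since $\rho$ has full support, the corresponding multiples of coordinate functions converge uniformly on $K$. Their limit is $Tg$. The inequalities in (b) hold a.e., and hence everywhere by continuity.

The $n$-th coordinate function is $Tg_n$, where $g_n\circ\iota=\mathsf Ef_n$. Approximating $g_n$ in $L^1(\rho)$ by continuous functions gives (c). $\square$

For $j\ge1$ we have $C_j=\{T_W\mathbf 1_{C_j}>0\}$ up to a null set. So there is a Borel partition $(K_j)_{j\ge0}$ of $K$ with $C_j=\iota^{-1}(K_j)$ a.e. For $j\ge1$, put $\rho_j=\rho|_{K_j}/p_j$.

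Call a measurable map $\phi:\mathcal I\to K$ a *fibration from $U$* if
$$T_U(g\circ\phi)=(Tg)\circ\phi\quad\text{a.e., for every }g\in C(K).\tag{4.5}$$
We do not require $\phi$ to preserve measure, since a task cannot impose this.

**Lemma 4.5.** Assume statement 3 of Theorem 3.1. For every $h\in C(K)$ there is a fibration $\phi$ from $U$ with $\int h\circ\phi\ge\int h\,d\rho$.

*Proof.* Let $(g_l)$ be dense in $C(K)$, and put
$$\mathcal E_n(G,\phi)=\int h\circ\phi-n\sum_{l\le n}\|T_G(g_l\circ\phi)-(Tg_l)\circ\phi\|_2^2 .$$
If $\phi$ is restricted to take values in a finite set $\{z_1,\dots,z_k\}$, the supremum of $\mathcal E_n(G,\phi)$ is $V_G(\tau_F)$ for the quadratic function
$$F(a,m)=h(z_a)-n\sum_{l\le n}\Big(\sum_bg_l(z_b)m_b-Tg_l(z_a)\Big)^2 .$$
By uniform continuity, rounding $\phi$ to a sufficiently fine net changes $\mathcal E_n$ arbitrarily little, uniformly in $(G,\phi)$. Hence
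$$\sup_\phi\mathcal E_n(U,\phi)\ge\sup_\phi\mathcal E_n(W,\phi)\ge\mathcal E_n(W,\iota)=\int h\,d\rho .$$

Choose $\phi_n$ with $\mathcal E_n(U,\phi_n)\ge\int h\,d\rho-1/n$. Then $\int h\circ\phi_n\ge\int h\,d\rho-1/n$, and for $l\le n$,
$$\|T_U(g_l\circ\phi_n)-(Tg_l)\circ\phi_n\|_2^2\le(2\|h\|_\infty+1)/n.\tag{4.6}$$

Since $T_U$ is compact, there is a subsequence along which $T_U(g_l\circ\phi_n)$ converges in $L^2$ for every $l$. By (4.6), along a further subsequence $(Tg_l)\circ\phi_n$ converges a.e. for every $l$.

By Lemma 4.4(c), the map $z\mapsto(Tg_l(z))_l$ is a homeomorphism of $K$ onto a compact set. So $\phi_n$ converges a.e. to a map $\phi$. Dominated convergence gives the inequality for $h$ and gives (4.5) for each $g_l$. Density extends (4.5) to $C(K)$. $\square$

On each component, the symmetry of the interaction restores the missing constraint on the measure.

**Lemma 4.6.** Let $\phi$ be a fibration from $U$. For each $i\ge1$ there is an index $j(i)\ge1$ such that $\phi$ maps normalized Lebesgue measure on the $i$-th component of $U$ to $\rho_{j(i)}$. Moreover, $U^{(i)}$ covers $W^{(j(i))}$.

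*Proof.* The restriction of $\phi$ to the component is a fibration from $U^{(i)}$, so we may assume that $U$ is connected. Let $\nu$ be the law of $\phi$. Since $T_U$ is self-adjoint,
$$\int f\,Tg\,d\nu=\int g\,Tf\,d\nu\qquad(f,g\in C(K)).\tag{4.7}$$
Taking $f=\mathbf 1$ and $g\ge0$, Lemma 4.4(b) gives $\int g\,T\mathbf 1\,d\nu\le\int g\,d\rho$. Thus $(T\mathbf 1)\,\nu\le\rho$.

Also $(T\mathbf 1)\circ\phi=d_U>0$ a.e. It follows that $\nu=w\rho$ for a density $w$, which vanishes a.e. on $K_0$. Now (4.7) reads
$$Z(z,z')\,\big(w(z)-w(z')\big)=0\qquad\rho\otimes\rho\text{-a.e.}$$
Apply the connectedness of $W^{(j)}$ to the sets $C_j\cap\{w\circ\iota>c\}$. This shows that $w$ is a.e. constant on each $K_j$ with $j\ge1$.

Any bounded Borel function $g$ is a $\rho$-a.e. limit of uniformly bounded continuous functions. Since $\nu\ll\rho$, (4.5) extends to all such $g$.

With $g=\mathbf 1_{K_j}$, it shows that $U$ vanishes a.e. between $\phi^{-1}(K_j)$ and its complement. As $U$ is connected, $\nu(K_j)\in\{0,1\}$. Hence $\nu=\rho_j$ for one $j\ge1$. The extended identity (4.5) is then (2.1) for the graphon $p_jZ$ on $(K_j,\rho_j)$, whose class is $[W^{(j)}]$. $\square$

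*Proof of Theorem 3.1.* The implication $1\Rightarrow2$ is trivial. Lemma 4.3 gives $2\Rightarrow3$, and Lemma 4.2 gives $4\Rightarrow1$.

Assume 3. For a finite set $\mathcal J$ of indices $j\ge1$, let
$$h=\sum_{j\in\mathcal J}\frac{T\mathbf 1_{K_j}}{\int T\mathbf 1_{K_j}\,d\rho_j}\in C(K).$$
For $j\ge1$, the integral $\int h\,d\rho_j$ is $1$ if $j\in\mathcal J$ and $0$ otherwise. Also $h$ vanishes wherever $T\mathbf 1$ does, so $h\circ\phi=0$ a.e. on $\{d_U=0\}$ for every fibration $\phi$. Lemmas 4.5 and 4.6 give
$$\sum_{j\in\mathcal J}p_j\le\int h\circ\phi\le\sum\big\{p_i':\ i\ge1,\ U^{(i)}\text{ covers }W^{(j)}\text{ for some }j\in\mathcal J\big\}.\tag{4.8}$$
In particular, $p_0\ge p_0'$.

Next take $h=(1-T\mathbf 1)^n$ in Lemma 4.5. This gives $\int(1-d_U)^n\ge\int(1-d_W)^n$, and letting $n\to\infty$ gives $p'_0\ge p_0$. So we may set $\theta_{00}=p_0=p_0'$.

For the remaining indices, (4.8) is the Hall–Strassen condition [22]. We include the limiting argument. Fix $n$ and group the indices $i\ge1$ according to which $W^{(j)}$, $1\le j\le n$, are covered by $U^{(i)}$. There are finitely many groups. The max-flow min-cut theorem gives weights $\theta^n_{ij}\ge0$, supported on covering pairs, with column sums $p_j$ for $j\le n$ and row sums at most $p_i'$.

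Take an entrywise limit along a subsequence. The column sums are preserved, because $\theta_{ij}^n\le p_i'$ and $(p'_i)$ is summable. The row sums remain at most $p_i'$, and they equal $p_i'$ because the total masses agree. This proves 4. $\square$

### 4.2 Proofs of Theorems 3.3 and 3.4

*Proof of Theorem 3.3.* Equal component laws give equal values by Lemma 4.2(a).

Conversely, suppose that $U$ and $W$ agree on binary tasks. Theorem 3.1 gives a coupling in each direction, so Lemma 4.2(b) gives
$$\sum_ip_i'\|U^{(i)}\|_2^2=\sum_jp_j\|W^{(j)}\|_2^2 .$$
For the coupling in which $U^{(i)}$ covers $W^{(j)}$, the nonnegative terms $\theta_{ij}(\|U^{(i)}\|_2^2-\|W^{(j)}\|_2^2)$ therefore sum to zero. Hence $U^{(i)}\cong W^{(j)}$ whenever $\theta_{ij}>0$, and $\Lambda_U=\Lambda_W$.

(a) If $U$ is equivalent to the connected graphon $W$, then $p_0'=0$ and $U^{(i)}\cong W$ for all $i\ge1$. Thus
$$\|W\|_\infty=\|U^{(i)}\|_\infty\le p_i'.$$
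If $\|W\|_\infty>1/2$, then $U$ has only one component, and $U\cong W$.

If $\|W\|_\infty\le1/2$, place a copy of $2W$ on each half of $\mathcal I$, with no interaction between the halves. This graphon has the same component law as $W$ and twice its $L^\infty$ norm.

(b) Suppose that $W\in\{0,1\}$ a.e. and that $U$ dominates $W$. Each $U^{(i)}$ of positive mass covers $W$, so
$$\|U^{(i)}\|_2^2\le\int U^{(i)}=\int W=\|W\|_2^2 .$$
By Lemma 4.2(b), $U^{(i)}\cong W$. Hence $U$ is equivalent to $W$.

If $W$ is not $\{0,1\}$-valued, define a graphon on $\mathcal I\times\{-1,1\}$, with the uniform measure, by
$$U\big((\alpha,s),(\beta,s')\big)=W(\alpha,\beta)+\tfrac12ss'\min\{W(\alpha,\beta),1-W(\alpha,\beta)\}.$$
The projection to $\mathcal I$ shows that $U$ covers $W$. The graphon $U$ is at least half of a pullback of $W$, so it is connected. Since $\|U\|_2>\|W\|_2$, the component laws differ. $\square$

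*Proof of Theorem 3.4.* If $\delta_\square(W_N,U)\to0$ along a subsequence, Lemma 4.1 gives $V_N(\tau)\to V_U(\tau)$ along that subsequence, for every task.

Thus $2\Rightarrow3$ follows from Theorem 3.3. The implication $3\Rightarrow1$ follows from the same theorem and compactness, and $1\Rightarrow2$ is trivial. The last assertion follows from Theorem 3.3(a), since every graphon is the limit of some sequence $(W_N)$. $\square$

### 4.3 Proofs of Theorems 3.5 and 3.6

For every $u:\mathcal I\to\mathcal P([k])$ we have $\int\|T_{U-W}u\|_1\le\|U-W\|_1$. So (2.2) gives $\Delta\le\delta_1$.

For the lower bounds, assume that $\kappa(W)\ge\kappa>0$ and fix $\eta>0$. Choose a partition into sets $A_1,\dots,A_k$, of measures $\rho_a>0$, such that the cellwise average $\bar W$ satisfies $\|W-\bar W\|_1\le\eta$. Let $w_{ab}$ be the values of $\bar W$, and put
$$F(a,m)=-\sum_b|m_b-w_{ab}\rho_b|.\tag{4.9}$$
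This function is $1$-Lipschitz and $|F|\le2$. Since $V_{\bar W}(\tau_F)=0$, we have $V_W(\tau_F)\ge-\eta$.

**Lemma 4.7.** Let $U$ be any graphon, let $\sigma:\mathcal I\to[k]$ have law $\nu$, and put $D=-\int F(\sigma,T_U\delta_\sigma)$. Write $w^\sigma(\alpha,\beta)=w_{\sigma(\alpha)\sigma(\beta)}$. Then
$$\|\nu-\rho\|_1\le\frac{2D}\kappa,\qquad \|U-w^\sigma\|_2^2\le\|U\|_2^2-\|\bar W\|_2^2+2D+\|\nu-\rho\|_1^2 .$$

*Proof.* Let $e_{ab}$ be the integral of $U$ over $\{\sigma=a\}\times\{\sigma=b\}$. The triangle inequality gives
$$\sum_{a,b}|e_{ab}-\nu_aw_{ab}\rho_b|\le D.\tag{4.10}$$
Put $f_a=\nu_a/\rho_a$. Since $e$ and $w$ are symmetric,
$$2D\ge\sum_{a,b}w_{ab}\rho_a\rho_b|f_a-f_b|\ge\kappa\sum_{a,b}\rho_a\rho_b|f_a-f_b|\ge\kappa\sum_a\rho_a|f_a-1|.$$
For the middle inequality, apply the definition of $\kappa(W)$ to $S=\bigcup_{f_a>c}A_a$ and integrate over $c$. The last inequality uses $\sum_b\rho_bf_b=1$. This proves the first claim.

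Let $Y_{ab}=w_{ab}^2\in[0,1]$. By (4.10), $\langle U,w^\sigma\rangle\ge\nu^\top Y\rho-D$. Therefore
$$\begin{aligned}\|U-w^\sigma\|_2^2&\le\|U\|_2^2-2\nu^\top Y\rho+\nu^\top Y\nu+2D\\&=\|U\|_2^2-\rho^\top Y\rho+(\nu-\rho)^\top Y(\nu-\rho)+2D.\end{aligned}$$
Since $\rho^\top Y\rho=\|\bar W\|_2^2$, the second claim follows. $\square$

*Proof of Theorem 3.5.* By symmetry, assume that $\|U\|_2\le\|W\|_2$. Then
$$\|U\|_2^2-\|\bar W\|_2^2\le\|W-\bar W\|_2^2\le\eta .$$
Since $V_U(\tau_F)\ge-\Delta(U,W)-\eta$, some $\sigma$ has $D\le\Delta(U,W)+2\eta$.

After a relabeling, the partition given by $\sigma$ agrees with $(A_a)$ outside a set of measure $\frac12\|\nu-\rho\|_1$. So $\delta_1(w^\sigma,\bar W)\le\|\nu-\rho\|_1$. Lemma 4.7 now gives
$$\delta_1(U,W)\le\sqrt{\eta+2D+4D^2/\kappa^2}+\frac{2D}\kappa+\eta\le\sqrt{\eta+2D}+\frac{4D}{\kappa}+\eta .$$
Let $\eta\to0$. $\square$

*Proof of Theorem 3.6.* **Lower bound.** Apply Lemma 4.7 with $U=B$ and any $\sigma$. The vector $T_B\delta_\sigma$ takes at most $M$ values $v^1,\dots,v^M$. Put
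$$c_l=\sum_b\min\{1,v_b^l/\rho_b\}\mathbf 1_{A_b},\qquad \psi_a=\min_l\|\bar W(\alpha,\cdot)-c_l\|_1\quad(\alpha\in A_a).$$
Then $0\le\psi_a\le1$, and (4.9) gives $\sum_a\nu_a\psi_a\le D$. Consequently,
$$R_M(W)-\eta\le R_M(\bar W)\le\sum_a\rho_a\psi_a\le D+\tfrac12\|\nu-\rho\|_1\le(1+1/\kappa)D .$$
Taking the infimum over $\sigma$ yields
$$V_W(\tau_F)-V_B(\tau_F)\ge\frac{\kappa}{1+\kappa}R_M(W)-2\eta .$$
The function $F$ depends only on $W$ and $\eta$, and $\eta$ is arbitrary.

**Upper bound.** Take prototypes $c_1,\dots,c_M$ with error $R$, and partition the labels according to the nearest prototype. Let $\mathsf E_1$ and $\mathsf E_2$ average over this partition in the first and second variable. Both are $L^1$ contractions.

The kernel whose row at $\alpha$ is the nearest prototype is fixed by $\mathsf E_1$. So $\|W-\mathsf E_1W\|_1\le2R$, and by symmetry the same holds for $\mathsf E_2$. The $M$-block graphon $B=\mathsf E_1\mathsf E_2W$ therefore satisfies
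$$\Delta(W,B)\le\|W-B\|_1\le4R.\qquad\square$$

## 5 Examples

### 5.1 Erdős–Rényi and Stochastic Block Graphons

A graphon of constant degree $p$ covers the constant graphon $p$: take $\Omega$ to be a point. So the Erdős–Rényi graphon is a worst network of that degree for every task.

The constant graphon $1/2$ has the same component law as two disjoint cliques of equal size. A sequence alternating between $G(N,1/2)$ and two cliques has no cut limit, yet its values converge for every task. The same pair shows that Theorem 3.5 needs the bound on $\kappa$ for both graphons.

The block graphon $W$ of [11] has two equal communities, with weight $0.9$ inside them and $0.4$ between them. It dominates the constant graphon $0.65$. To see that the domination is strict, take $k=2$ and
$$F(a,m)=-|m_a-0.45|-|m_{3-a}-0.2|.$$
Assigning one state to each community gives $V_W(\tau_F)=0$. On the constant graphon, let $\nu\ge1/2$ be the proportion of the more common state. The loss is $0.9-1.3(\nu^2+(1-\nu)^2)$ for $\nu\le9/13$, and $0.4(2\nu-1)$ otherwise. Hence $V_{0.65}(\tau_F)=-2/13$.

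No $F$ that is affine in $m$ separates these two connected graphons. Indeed, let $s=\pm1$ indicate the community and put $f_\pm=1\pm\sqrt{5/13}\,s$. These are probability densities with average $\mathbf 1$, and
$$W=\tfrac{0.65}2\,(f_+\otimes f_++f_-\otimes f_-).$$
For affine $F$, the objective of any $u$ on $W$ is therefore the average of the objectives of the two constant assignments $\int f_\pm u$ on the graphon $0.65$. So the quadratic term in Theorem 3.1 cannot be dropped.

### 5.2 Random Geometric Graphons

Let $W(\alpha,\beta)=f(\|\alpha-\beta\|)$, where $\|\cdot\|$ is distance on the circle $\mathbb R/\mathbb Z$. Assume that $f:[0,\frac12]\to[0,1]$ is non-increasing and not a.e. constant. Put
$$\hat f_n=\int_0^1f(\|\beta\|)\cos(2\pi n\beta)\,d\beta .$$
Then $\hat f_1>0$, and Parseval's identity gives $\kappa(W)\ge\hat f_0-\max_{n\ge1}\hat f_n>0$.

The rows at $\alpha$ and $\alpha'$ are at $L^1$ distance at most $2\|\alpha-\alpha'\|$. Equally spaced prototypes thus give $R_M(W)\le1/(2M)$.

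For a lower bound, the map $c\mapsto\int c(\beta)e^{2\pi i\beta}d\beta$ is $1$-Lipschitz on $L^1$ and sends the row at $\alpha$ to $\hat f_1e^{2\pi i\alpha}$. A disc of radius $\hat f_1/(2M)$ contains the images of a set of labels of measure at most $1/(2M)$. So $M$ such discs miss at least half of the labels, and $R_M(W)\ge\hat f_1/(4M)$.

By Theorem 3.6, the best $M$-block model has worst-case error $\Theta(1/M)$. This is the order obtained for uniform grids in the proof of [11, Proposition 4.6]. Over $1$-Lipschitz assignment tasks, it cannot be improved by choosing other blocks or other weights, however smooth $f$ is.

Finally, the three graphons used in the experiments of [11] are connected, with $L^\infty$ norms $0.8$, $0.9$ and $1$. For each of them, convergence in cut distance is necessary as well as sufficient for all values to converge to those of the graphon.

## 6 Conclusion

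We have shown that one dense network is at least as good as another for every cooperative task exactly when its rescaled components can be coupled to cover those of the other. Two states and two actions suffice to detect this. The result identifies what GMFC values retain of a network and gives the exact condition for approximation by GMFC.

Three questions remain open. Our binary tasks use stationary policies and rewards with large Lipschitz constants. We do not know whether a fixed number of states suffices for time-dependent policies, or what stability estimate holds for normalized binary tasks. We also do not know whether the square root in Theorem 3.5 is necessary.
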